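# The Price of a Fixed Visiting Order in Reinforcement Learning with Generalized Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Büchi condition with $n$ accepting sets can be turned into a reward by a counter, which awaits the sets in a fixed order, or by the memory vector of Oura, Sakakibara, and Ushio, which allows every order. We determine how much faster the memory vector can circulate among the sets when the counter is given the best order for the Markov decision process (MDP) at hand. The worst-case ratio is
$$\frac{2n}{3}+(1+o(1))\sqrt{\frac{8}{45}\,n\ln n}.$$
A random order attains this guarantee in expectation, and on some deterministic MDP of polynomial size no order beats it. The proof rests on an exact extremal result: among all concatenations of $k$ permutations, the zigzag contains the fewest permutations as subsequences. If each accepting set leads to a single state of its own, the ratio is $(1+o(1))\,n/\ln n$. If the MDP is also deterministic, it is exactly $2$.

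**Index Terms.** Reinforcement learning, linear temporal logic, generalized Büchi automata, degeneralization, cover time.

## I. Introduction

Many tasks given to a learning agent are recurrent: several places must be inspected, or several requests served, again and again. Such a task can be written in linear temporal logic (LTL) and translated into a limit-deterministic generalized Büchi automaton (LDGBA) [1]. Reinforcement learning (RL) is then applied to the product of the automaton and a Markov decision process (MDP), with rewards derived from the accepting sets.

An LDGBA may have several accepting sets, so the reward has to keep track of them. The classical device is a counter that awaits the $n$ sets in a fixed order [2], [3]. Oura, Sakakibara, and Ushio [4], building on the accepting frontier of [5], use a memory vector that records the sets visited since its last reset. This multiplies the state space by $2^n-1$ instead of $n$. In [4, Remark 1] they argue that the cost is justified because a fixed order makes rewards sparse, and they support this by an experiment with two sets.

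However, the order of a counter is a design choice. *How much sparsity remains if the order is the best one for the MDP?* The correctness proof of the counter shows that the loss is at most a factor $n$. We know of no sharper general bound, and of no earlier study of the best order. Other work on LTL rewards concerns the satisfaction probability [6], [7]. Recent work on visiting many targets concerns the memory needed to win a game [8] or compact policies for submodular objectives [9]. The closest notion is the cyclic cover time of a random walk, due to Coppersmith, Feige, and Shearer [10]. It measures the best fixed order when there is no control and the targets are single states.

This letter determines the worst-case loss up to the second-order term. The constant $2/3$ comes from alternating runs of permutations. The second term arises because a periodic environment can lock the counter into an unusually slow phase. We also determine the loss for single-state targets, using Matthews' method [11] and the Gallai–Milgram theorem [12]. Section II defines the quantities, Section III proves the results, and Section IV works through an example.

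*Notations:* $[n]=\{1,\dots,n\}$, $H_n=\sum_{k=1}^n 1/k$, and $x^+=\max\{x,0\}$. An *order* is a permutation $\sigma=\sigma_1\cdots\sigma_n$ of $[n]$. A *factor* of a word is a contiguous part of it. Throughout, $n\ge2$ and
$$\Delta_n=\sqrt{\tfrac{8}{45}\,n\ln n},\qquad b=\lceil\sqrt n\rceil,\qquad d=\lceil\sqrt n\,\ln n\rceil .$$

## II. Preliminaries

### A. MDPs, Memory Vectors, and Counters

**Definition 1.** An *MDP with $n$ accepting sets* is a finite MDP $M$ with an initial state and sets $F_1,\dots,F_n$ of transitions. The *letter* of a transition $e$ is $\{j: e\in F_j\}$, and the elements of $[n]$ are called *colors*. We write $w_T$ for the word formed by the letters of the first $T$ transitions. Policies may be randomized and history dependent.

The product of a labeled MDP and a transition-based LDGBA is of this form. Conversely, every such $M$ arises from the one-state automaton for $\bigwedge_j\mathbf{GF}a_j$. We identify the letter $\{j\}$ with $j$.

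**Definition 2.** The *memory vector* accumulates the colors read and is reset when all $n$ have appeared. The factor read from one reset (or the start) up to the next reset is a *round*. The number of rounds completed on a word $w$ is $N(w)$.

**Definition 3.** The *counter for $\sigma$* awaits $\sigma_1,\dots,\sigma_n$ in turn. On each letter it advances as long as the awaited color belongs to that letter. When it passes $\sigma_n$, it completes a *tour* and restarts at the next letter. The number of tours completed on $w$ is $N_\sigma(w)$.

Both devices act greedily. Hence $N(w)$ is the largest number of disjoint factors of $w$ that each contain all colors. Likewise, $N_\sigma(w)$ is the largest number of disjoint factors that each contain $\sigma_1,\dots,\sigma_n$ at nondecreasing positions. In particular,
$$\lfloor N(w)/n\rfloor\le N_\sigma(w)\le N(w),\qquad N_\sigma(uv)\le N_\sigma(u)+N_\sigma(v)+1. \tag{1}$$

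**Definition 4.** The *circulation rate* of a policy $\pi$ is $\liminf_T \mathbb E^\pi[N(w_T)]/T$, and $\lambda(M)$ is its supremum over policies. We define $\lambda_\sigma(M)$ in the same way from $N_\sigma$. If $\lambda(M)>0$, the *price of a fixed order* is
$$\Gamma(M)=\frac{\lambda(M)}{\max_\sigma\lambda_\sigma(M)} .$$
Its supremum over all such MDPs with $n$ accepting sets is $\Gamma_n$.

By (1), $1\le\Gamma_n\le n$. Each of $\lambda$ and $\lambda_\sigma$ is an optimal average reward on a finite product MDP. It is therefore attained by a positional policy on that product, and by every discount-optimal positional policy once the discount factor $\gamma$ is close enough to one [13].

**Remark 1.** For disjoint accepting sets, the reward of [4] pays a constant $r_p$ exactly $n$ times per round. Thus $\Gamma(M)$ compares the two rewards after normalizing a round and a tour to the same payment. For overlapping sets, our counter may advance several times on one letter, as in [3]. Without this convention, a self-loop lying in every $F_j$ would give the ratio $n$ for a reason unrelated to order. All our lower bounds use disjoint sets.

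### B. Alternating Runs

A *zigzag with $k$ passes* on a finite linearly ordered set lists the set $k$ times, alternately in increasing and decreasing order, beginning with the increasing one.

Let $x=x_1\cdots x_m$ be a sequence in which consecutive entries differ. An index $1<i<m$ is a *turning point* if $x_i$ is larger than both neighbors or smaller than both. Put
$$z(x)=1+\#\{\text{turning points of }x\}+\mathbf 1[x_1>x_2], \tag{2}$$
with $z(x)=1$ if $m=1$. Appending an entry increases $z$ by $0$ or $1$.

**Lemma 1.** The sequence $x$ is a subsequence of the zigzag with $k$ passes if and only if $z(x)\le k$.

*Proof:* Embed $x$ greedily. The entry $x_1$ lies in the first pass. Each later entry stays in the current pass if the step leading to it has the direction of that pass, and lies in the next pass otherwise. The pass therefore changes once for each turning point, and once more if $x_1>x_2$. ∎

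Let $Z_m$ be the value of $z$ on a uniform permutation of $[m]$. It has the law of the length of the longest alternating subsequence. We use three facts from Stanley [14, Eq. (7) and Sec. 4], the last of which rests on a theorem of Wilf:

- $\mathbb E Z_m=(4m+1)/6$ for $m\ge2$.
- $\operatorname{Var}Z_m=8m/45-13/180$ for $m\ge4$.
- The polynomial $\mathbb E\,t^{Z_m}$ has only real zeros.

**Lemma 2.** As $n\to\infty$, the following hold.

1. $\Pr(|Z_m-2m/3|>d/3)\le e^{-\Omega(\ln^2n)}$, uniformly for $2\le m\le n$.
2. If $a>0$ is fixed and $K_n=2n/3+(a+o(1))\Delta_n$, then $\Pr(Z_n>K_n)=n^{-a^2/2+o(1)}$.

*Proof:* By the third fact, $Z_m$ is distributed as a sum of at most $m$ independent Bernoulli variables. Hoeffding's inequality gives 1). The same representation gives, for $|\theta|\le1$,
$$\ln\mathbb E\,e^{\theta(Z_n-\mathbb EZ_n)}=\tfrac12\theta^2\operatorname{Var}Z_n+O(n|\theta|^3).$$
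For fixed $u\in\mathbb R$ and $\theta=u\ln n/\Delta_n$, this equals $(u^2/2+o(1))\ln n$. By the Gärtner–Ellis theorem [15], $(Z_n-\mathbb EZ_n)/\Delta_n$ satisfies a large deviation principle with speed $\ln n$ and rate function $x^2/2$. This gives 2). ∎

## III. The Price of a Fixed Order

### A. The Worst Sequence of Rounds

We first identify the sequence of rounds that serves the fewest orders. The literature on superpatterns studies the opposite extreme, namely short words that contain many permutations [16]. Greedy embedding of a random permutation is used there by Hunter [17].

**Theorem 1.** For any permutations $\tau_1,\dots,\tau_k$ of $[n]$ and a uniformly random order $\sigma$,
$$\Pr(\sigma\text{ is a subsequence of }\tau_1\cdots\tau_k)\ \ge\ \Pr(Z_n\le k).$$
Equality holds for the zigzag.

*Proof:* A word over an alphabet of size $m$ has *type* $(m,k,j)$ if it is $u\tau_1\cdots\tau_k$, where $u$ consists of $j$ distinct letters and each $\tau_i$ is a permutation of the alphabet. Here $k\ge0$ and $0\le j\le m$.

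The *standard word* of this type is $j\,(j-1)\cdots1$ followed by the zigzag on $[m]$ with $k$ passes. Let $g(m,k,j)$ be the number of permutations of $[m]$ that it contains as subsequences, and put $g(m,-1,j)=0$. The standard word for $j$ is a suffix of that for $j+1$, so $g$ is nondecreasing in $j$.

We show by induction on $m$ that every word of type $(m,k,j)$ contains at least $g(m,k,j)$ permutations of its alphabet. The case $m=0$ is trivial. For $m\ge1$, classify permutations by their first letter $c$. Delete the prefix ending at the first occurrence of $c$, and delete all later occurrences of $c$. The contained permutations that begin with $c$ correspond to the permutations of the other letters contained in the remaining word.

If $c$ occurs in $u$, the remaining word has type $(m-1,k,i)$, where $i$ is the number of letters after $c$ in $u$. These values of $i$ are $0,\dots,j-1$.

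If $c$ does not occur in $u$ and $k\ge1$, the remaining word has type $(m-1,k-1,i)$, where $i$ is the number of letters after $c$ in $\tau_1$. These are $m-j$ distinct nonnegative values. If $k=0$, such letters contribute nothing.

By induction and monotonicity, the word contains at least
$$\sum_{i=0}^{j-1}g(m-1,k,i)+\sum_{i=0}^{m-j-1}g(m-1,k-1,i) \tag{3}$$
permutations.

Now apply the same classification to the standard word. A letter $c\le j$ leaves the standard word of type $(m-1,k,c-1)$, after an order-preserving renaming. For $k\ge 1$, a letter $c>j$ leaves $(c+1)\cdots m$ followed by $k-1$ alternating passes, starting with a decreasing one. After an order-reversing renaming, this is the standard word of type $(m-1,k-1,m-c)$. Hence (3) equals $g(m,k,j)$, which completes the induction.

The theorem is the case $m=n$, $j=0$, combined with Lemma 1. ∎

Theorem 1 shows that, on any word, a random order needs at most $(4n+1)/6$ rounds in expectation for its *first* tour. It does not apply directly to later tours, because their starting times depend on the order. This dependence turns out to have a real cost.

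### B. Arbitrary Accepting Sets

**Proposition 1.** Fix $\varepsilon>0$. For all large $n$, every MDP $M$ with $n$ accepting sets satisfies
$$\lambda(M)\le\Big(\frac{2n}3+(1+2\varepsilon)\Delta_n\Big)\,\mathbb E_\sigma\lambda_\sigma(M),$$
where $\sigma$ is uniformly random.

*Proof:* Let $K=2n/3+(1+\varepsilon)\Delta_n$ and $\eta=\mathbb E(Z_n-K)^+$. By Lemma 2,
$$\eta\le d\Pr(Z_n>K)+n\Pr(Z_n>K+d)=o(1). \tag{4}$$

Fix a word $w$ with $N=N(w)$ rounds. Let $\tau_t$ list the colors by first occurrence in round $t$, with ties broken arbitrarily. Choose $\tau_t$ arbitrarily for $t>N$. For $t\ge0$, let $R_t$ be the least $k$ such that $\sigma$ is a subsequence of $\tau_{t+1}\cdots\tau_{t+k}$. For each fixed $t$, Theorem 1 shows that $R_t$ is stochastically dominated by $Z_n$. Hence $\mathbb E_\sigma(R_t-K)^+\le\eta$.

We let tours start only after multiples of $b$ rounds. Put $t_0=0$, and let $t_{i+1}$ be the least multiple of $b$ that is at least $t_i+R_{t_i}$. Let $I$ be the largest index with $t_I\le N$. For $i<I$, rounds $t_i+1,\dots,t_{i+1}$ contain $\sigma$ at nondecreasing positions, so $N_\sigma(w)\ge I$. Since $t_{i+1}-t_i\le K+b+(R_{t_i}-K)^+$, we have
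$$N<t_{I+1}\le(N_\sigma(w)+1)(K+b)+\sum_{0\le t\le N,\ b\mid t}(R_t-K)^+ .$$
The range of the last sum does not depend on $\sigma$. Averaging over $\sigma$ gives
$$(1-\eta/b)\,N(w)\le(K+b)\big(\mathbb E_\sigma N_\sigma(w)+1\big)+\eta .$$

Apply this to $w_T$ under a finite-memory policy attaining $\lambda(M)$. Take expectations, divide by $T$, and let $T\to\infty$. All limits exist, since each count is an accumulated reward of a finite Markov chain. We obtain $(1-\eta/b)\lambda(M)\le(K+b)\,\mathbb E_\sigma\lambda_\sigma(M)$. By (4), $(K+b)/(1-\eta/b)=K+O(\sqrt n)$, and $\sqrt n=o(\Delta_n)$. ∎

For the lower bound, fix $0<\varepsilon<1$ and put
$$q=\Big\lfloor\frac{2n/3+(1-\varepsilon)\Delta_n}{b}\Big\rfloor=O(\sqrt n).$$
For $i\in[q]$ and $c\in[n]$, draw independent *keys* $X_{i,c}$, uniform on $[0,1]$. Let the *block* $B_i$ be the zigzag with $b$ passes on the colors, ordered by the keys $X_{i,\cdot}$. The random word $W=B_1\cdots B_q$ consists of $qb$ rounds.

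A typical tour is shorter than $W$. Nevertheless, when $W$ is repeated, the counter is very likely to complete at most one tour per repetition. The reason is familiar from monotone maps of the circle: one slow starting point holds back all others.

**Lemma 3.** For all large $n$ and every fixed order $\sigma$, we have $\Pr(N_\sigma(W^n)>n)\le n^{-3}$.

*Proof:* By symmetry, let $\sigma=12\cdots n$. Regard each integer $r$ as a *request* for the color $r \bmod n$. Suppose that the counter enters $B_i$ awaiting request $r$, and let $f_i(r)$ be the request that it awaits on leaving. Thus $r,\dots,f_i(r)-1$ is the longest run of requests from $r$ that is a subsequence of $B_i$.

Each $f_i$ is nondecreasing and satisfies $f_i(r+n)=f_i(r)+n$. The same holds for $f=f_q\circ\cdots\circ f_1$. If some $r\in[n]$ satisfies $f(r)\le r+n$, then
$$f^n(1)\le f^n(r)\le r+n^2,$$
and hence $N_\sigma(W^n)=\lfloor(f^n(1)-1)/n\rfloor\le n$. It suffices to find such an $r$ with probability at least $1-n^{-3}$.

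*1) Independent starting points.* For $r\in[n]$, put $r_0=r$ and $r_i=f_i(r_{i-1})$. Let $E_r$ be the event
$$r_q\le r+n\quad\text{and}\quad |r_i-r-3ib/2|\le d\ \text{ for all } i\in[q].$$
It is a disjoint union, over the admissible values of $r_1,\dots,r_q$, of the events $\bigcap_i\{f_i(r_{i-1})=r_i\}$.

For large $n$ we have $3b/2\le d$. So for admissible values, the requests $r_{i-1},\dots,r_i$ lie in the window
$$r+3ib/2+[-2d,2d].$$
The window is shorter than $n$, so its requests have distinct colors. By Lemma 1, $f_i(r_{i-1})=r_i$ then means that the keys of block $i$, read from request $r_{i-1}$ onward, first reach $z=b+1$ at request $r_i$. Thus $E_r$ depends only on the keys in these windows, one window per block.

For $r=5d,10d,\dots,5d\lfloor n/(5d)\rfloor$, the windows in each block are disjoint modulo $n$. The corresponding events $E_r$ are therefore independent.

*2) One starting point.* By the description above, $\Pr(E_r)$ is unchanged if every pair of a block and a request receives its own independent key. We work in that model, with infinitely many blocks.

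Let the $i$-th *segment* consist of the keys of block $i$ at the requests $r_{i-1},\dots,r_i$. Each segment is read from a fresh sequence up to a stopping time. Hence the concatenation $U_1U_2\cdots$ of the segments is an i.i.d. uniform sequence. The first $i$ segments have total length $m_i=r_i-r+i$.

Each segment has $z=b+1$, so by (2) it has $b-1$ or $b$ turning points. Each junction of two segments creates at most two more. Therefore
$$|z(U_1\cdots U_{m_i})-ib|\le2i. \tag{5}$$

Consider the events
$$\mathcal A=\{z(U_1\cdots U_n)>q(b+2)\},$$
$$\mathcal B=\{|z(U_1\cdots U_m)-2m/3|\le d/3\ \text{ for all }2\le m\le n\}.$$
On $\mathcal A$, (5) and the monotonicity of $z$ give $m_q<n$, and so $r_q\le r+n$. On $\mathcal A\cap\mathcal B$, (5) also gives $|m_i-3ib/2|\le d/2+3q$ for $i\in[q]$. For large $n$ it follows that
$$|r_i-r-3ib/2|\le d/2+4q\le d .$$
Thus $\mathcal A\cap\mathcal B\subseteq E_r$. Since $q(b+2)=2n/3+(1-\varepsilon+o(1))\Delta_n$, Lemma 2 yields
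$$\Pr(E_r)\ge\Pr(\mathcal A)-\Pr(\mathcal B^c)\ge n^{-(1-\varepsilon)^2/2-o(1)} .$$

There are $n^{1/2-o(1)}$ independent starting points. The probability that none of their events occurs is at most $\exp(-n^{(1-(1-\varepsilon)^2)/2-o(1)})$, which is below $n^{-3}$ for large $n$. ∎

**Theorem 2.** As $n\to\infty$,
$$\Gamma_n=\frac{2n}{3}+(1+o(1))\sqrt{\frac{8}{45}\,n\ln n}.$$
The lower bound holds already for MDPs that consist of one directed cycle with at most $n^9$ states and have disjoint accepting sets.

*Proof:* The upper bound follows from Proposition 1.

For the lower bound, take $L=n^6$ independent copies $W_1,\dots,W_L$ of $W$. Fix $\sigma$ and put $Y_l=N_\sigma(W_l^n)$. For large $n$ we have $qb\le n$, so $0\le Y_l\le n^2$. Lemma 3 gives $\mathbb EY_l\le n+1$. By Hoeffding's inequality,
$$\Pr\Big(\sum_lY_l>L(n+2)\Big)\le e^{-2L/n^4}=e^{-2n^2}<\frac1{n!}.$$
Hence we can fix the copies so that $\sum_lY_l\le L(n+2)$ for all orders simultaneously.

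Let $M$ be the directed cycle whose transitions spell $\Omega=W_1^n\cdots W_L^n$. It has $Ln^2qb\le n^9$ states. For every $m$ we have $N(\Omega^m)=mLnqb$. By (1), $N_\sigma(\Omega^m)\le mL(n+3)$ for every $\sigma$. Therefore
$$\Gamma(M)\ge\frac{nqb}{n+3}\ge qb-3=\frac{2n}3+(1-\varepsilon)\Delta_n-O(\sqrt n).$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

The loss concerns more than the frequency of rewards. It can also appear in the actual circulation rate of the policy that the reward selects.

**Corollary 1.** For all large $n$, there are an integer $D=2n/3+(1+o(1))\Delta_n$ and a deterministic MDP with $O(n^9)$ states and disjoint accepting sets such that:

1. For every $\gamma\in(0,1)$, each optimal policy for the reward of [4] has circulation rate $1/n$.
2. For every order $\sigma$ and every $\gamma$ close enough to one, each optimal policy for the reward that pays once per tour has circulation rate at most $1/(nD)$.

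Conversely, every MDP $M$ has an order $\sigma$ such that each policy attaining $\lambda_\sigma(M)$ has circulation rate at least $\lambda(M)/\Gamma_n$.

*Proof:* Let $G=2n/3+(1+o(1))\Delta_n$ be the price of a cycle given by Theorem 2, and put $D=\lceil G\rceil-1$. The initial state offers an irrevocable choice, by non-accepting transitions, between the beginning of that cycle and a hub. At the hub, action $j\in[n]$ starts a loop of length $D$ whose only accepting transition lies in $F_j$.

On the cycle, the circulation rate is $1/n$, and the reward of [4] is paid at every step. At the hub, it is paid at most once in $D\ge2$ steps. This proves 1).

Every order achieves the tour rate $1/(nD)$ at the hub, but at most $1/(nG)<1/(nD)$ on the cycle. For $\gamma$ close to one, an optimal policy thus chooses the hub, where the circulation rate is at most $1/(nD)$. This proves 2).

The converse follows from $N\ge N_\sigma$ and the definition of $\Gamma_n$. ∎

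### C. Accepting Sets That Lead to Single States

**Definition 5.** An MDP is *pointed* if there are distinct states $y_1,\dots,y_n$ such that every transition in $F_j$ ends in $y_j$. Let $\Gamma_n^{\rm pt}$ be the supremum of $\Gamma(M)$ over pointed MDPs.

This is the situation of a robot that must patrol $n$ given states.

**Theorem 3.** For all $n\ge2$,
$$\frac{n}{H_{n-1}}\le\Gamma^{\rm pt}_n\le\frac{n}{\ln n-2\ln\ln n}+\frac{2en}{\ln^2n}.$$
In particular, $\Gamma_n^{\rm pt}=(1+o(1))\,n/\ln n$.

*Proof:* For the lower bound, consider the Markov chain on $[n]$ that jumps to a uniform state with probability $\theta>0$ and otherwise stays. Let $F_j$ consist of all transitions ending in $j$. A round has mean length $1+nH_{n-1}/\theta$. For every order, each tour after the first has mean length $n^2/\theta$. Letting $\theta\to0$ gives the bound.

For the upper bound, let $\pi^*$ be a positional policy attaining $\lambda(M)>0$ on the product with the memory vector. Let $p$ be the probability of reaching a recurrent class that contains a reset. Let $1/C$ be the largest circulation rate among these classes. Then $\lambda(M)\le p/C$.

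Start the chain in a class with rate $1/C$, using the stationary distribution of the states observed just after resets. Every round of this process has mean length $C$.

For $i\ne j$, let $h(i,j)$ be the least expected number of steps needed to take a transition in $F_j$ from $y_i$. The process visits $y_i$ in its first round and takes a transition in $F_j$ in its second. Hence $h(i,j)\le2C$.

Fix $t>0$, and form the digraph on $[n]$ with an arc $(i,j)$ whenever $h(i,j)\le t$. Let $J$ be a largest independent set, and let $\alpha=|J|$. We bound $\alpha$ by Matthews' argument [11].

List $J$ in a uniformly random order $j_1,\dots,j_\alpha$, independently of the process. Let $T_k$ be the first time by which $j_1,\dots,j_k$ have all appeared. Different colors appear at different times, so with probability $1/k$ the color $j_k$ is still missing at time $T_{k-1}$. This event is determined by the list and the history up to $T_{k-1}$. When it occurs, the current state is $y_i$ for some $i\in J\setminus\{j_k\}$. The conditional expectation of $T_k-T_{k-1}$ is then at least $h(i,j_k)>t$. Thus
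$$C\ge\mathbb ET_\alpha\ge t(H_\alpha-1)\ge t(\ln\alpha-1),$$
and so $\alpha\le e^{1+C/t}$.

The Gallai–Milgram theorem [12] states that the vertices of a digraph with independence number $\alpha$ can be partitioned into at most $\alpha$ directed paths. Concatenate these paths into an order $\sigma$, and put $\sigma_0=\sigma_n$. Then
$$\Lambda:=\sum_{k=1}^nh(\sigma_{k-1},\sigma_k)\le nt+2Ce^{1+C/t}.$$

From the initial state, follow $\pi^*$ until the color $\sigma_n$ appears, which happens with probability at least $p$. Then seek $\sigma_1,\dots,\sigma_n$ cyclically, using policies that attain $h$. These circuits are i.i.d. with mean length $\Lambda$, so $\lambda_\sigma(M)\ge p/\Lambda$. Hence $\Gamma(M)\le\Lambda/C$. The choice $t=C/(\ln n-2\ln\ln n)$ gives the bound. ∎

**Proposition 2.** For every $n\ge2$, the supremum of $\Gamma(M)$ over deterministic pointed MDPs is $2$.

*Proof:* An optimal positional policy on the product yields an eventually periodic path with mean round length $C=1/\lambda(M)$. Some two consecutive rounds have total length at most $2C$. Let $\sigma$ list the colors by first occurrence in the first of them. The part of the path between the first occurrences of $\sigma_1$ in the two rounds is a closed walk at $y_{\sigma_1}$. It contains $\sigma_2,\dots,\sigma_n,\sigma_1$ in this order. Repeating it gives $\lambda_\sigma(M)\ge1/(2C)$.

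For the lower bound, put a self-loop of color $1$ at $y_1$. Put a directed cycle with colors $2,\dots,n$ through $y_2,\dots,y_n$. Join $y_1$ and $y_2$ by non-accepting paths of length $D$ in both directions. Each round can be completed with one crossing, in $D+n$ steps. Under any order, $k$ tours require at least $2k-1$ crossings. Hence $\Gamma(M)\ge2D/(D+n)$, which tends to $2$ as $D\to\infty$. ∎

## IV. Example

Consider a shuttle that serves $n\ge3$ stops outward and then again on the way back. It repeats the word $12\cdots n\,n\cdots21$, and each one-way trip is a round.

By Lemma 1, the long-run number of rounds per tour equals the number of turning points of $\sigma$, read cyclically. For $n=4$, the six cyclic orders behave as follows.

| Cyclic order | 1234 | 1243 | 1342 | 1432 | 1324 | 1423 |
|---|---|---|---|---|---|---|
| Rounds per tour | 2 | 2 | 2 | 2 | 4 | 4 |

In a random cyclic order, each position is a turning point with probability $2/3$. The average over orders is therefore exactly $2n/3$. Yet the shuttle has $\Gamma(M)=2$, because the order $12\cdots n$ suits it. Sparse rewards under one order thus say little about the best order. The cycle in Theorem 2 is a shuttle whose route is reshuffled about every $\sqrt n$ trips, on a periodic timetable, so that no order suits it.

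The product MDP in the experiment of [4] is pointed and has $n=2$. For two sets, the worst-case price is $2$ in all three classes considered here, by (1) and Proposition 2. The classes separate only when there are more accepting sets.

## V. Conclusion

Compared with the best fixed order, the memory vector can speed up circulation by a factor $2n/3+(1+o(1))\sqrt{8n\ln n/45}$, and by no more. The factor is $(1+o(1))\,n/\ln n$ for pointed MDPs and $2$ for deterministic pointed MDPs. These results concern reward frequencies and optimal policies. They do not bound the sample complexity of a particular learning algorithm. It remains open whether $\Gamma^{\rm pt}_n=n/H_{n-1}$ for every $n$, and how the price grows when each accepting set may lead to a bounded number of states.
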